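\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Canonical Links for Nonlinear Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, the nonlinear Fr\'echet regression of Lin and Chen is an explicit sum of functions of the covariates with object-valued coefficients, and fitting it is a Euclidean problem. We determine the nonpositively curved manifolds on which this structure can be kept. A chart is called a canonical link if every Fr\'echet function decreases along the straight segments leading to its minimizer. Under a rank condition that covers all homogeneous and all negatively curved Hadamard manifolds, we prove that a canonical link exists exactly when the manifold is a product of a Euclidean space and determinant-one sections of symmetric cones. On any other irreducible manifold in this class, every link admits a correctly specified linear model whose least squares risk has a spurious strict local minimum. The exponential link has this defect even on the curved spaces of the list. For positive definite matrices with the affine-invariant metric, the identity link is canonical. This leads to a separation theorem: from any starting value, $O(\log n)$ calls to a Euclidean regression method estimate the conditional Fr\'echet mean at the rate of that method. The noise need not be small, symmetric or homoscedastic. Dimension-free rates for nonlinear parametric models and high-dimensional variable selection by convex programming follow.
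\end{abstract}

\section{Introduction}

\subsection{Related issues and goals}

When the response of a regression is a covariance matrix or another object without a natural addition, the usual target is its conditional Fr\'echet mean. Petersen and M\"uller \cite{PM} model it as the minimizer of a weighted expected squared distance, with weights linear in the covariates. Lin and Chen \cite{LC} allow nonlinear weights. They ask for a framework that identifies the true regression function explicitly, covers many nonlinear functions together with the linear ones, and is cheap to fit because the Euclidean and metric parts of the problem separate. Their representation theorem supplies an explicit form when the response lies in a Hilbert space. They leave open the cost of fitting in other spaces, variable selection with many covariates, and more general nonlinear models.

On curved spaces the existing methods fall into two groups. Weighted methods recover the conditional mean under assumptions that concern more than the mean, such as smooth conditional densities \cite{Sch} or an additive conditional Fr\'echet function \cite{CSMP}. Their signed objectives are not convex, and the recent algorithm of Zhou and Uribe \cite{ZU} is guaranteed to reach a stationary point. Intrinsic parametric models \cite{Zhu,Fle,Kim,Cor} restrict only the mean, often through the exponential map. They lead to nonconvex fitting problems, for which the computational guarantees known to us are local.

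Our goal is to decide when the aims of Lin and Chen can be met in nonpositive curvature with a model for the mean alone. There are three main results.
\begin{enumerate}
\item[(1)] On symmetric cones, including the positive definite matrices with the affine-invariant metric, the Hilbert space representation can be kept unchanged. The intrinsic least squares risk has no spurious local minimum in the object-valued coefficients, whatever the design and the noise (Theorem \ref{cone} and Corollary \ref{land}).
\item[(2)] Under a rank condition, products of Euclidean spaces and sections of these cones are the only Hadamard manifolds with a link of this kind, even if arbitrary estimating functions are allowed (Theorem \ref{class}). On the other irreducible manifolds every link produces spurious local minima (Theorem \ref{spur}).
\item[(3)] On symmetric cones, Fr\'echet regression over an arbitrary bounded model class reduces to Euclidean regression over the same class (Theorem \ref{sep}).
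\end{enumerate}

Several ingredients are classical. For matrices, the inequality behind (1) is a trace inequality of Hiai and Petz \cite{HP}; we give a proof valid in every Euclidean Jordan algebra. Mart\'inez-Rubio \cite{MR} used charts with straight geodesics for optimization in constant curvature. The classification rests on theorems of Beltrami and Saito. A related list of spaces occurs in Agaoka's study \cite{Aga} of \emph{invariant} flat projective structures, whereas our links need no invariance. Linear models for covariance matrices go back to Anderson \cite{And}, and the shape of their Gaussian likelihood is studied in \cite{ZUR}. Our algorithm combines working responses \cite{NW} with the damping used in gradient boosting \cite{Fri}. As far as we know, the consequences for Fr\'echet regression in (1) and (3) and the classification in (2) are new.

\subsection{Problem setup}

Let $(\Omega,d)$ be a Hadamard manifold of dimension $D$, that is, a complete simply connected Riemannian manifold of nonpositive curvature. Write $\Exp$ and $\Log$ for its exponential map and the inverse. A random object $Y$ with a finite second moment has the Fr\'echet function
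$$F_Y(\omega)=\tfrac12E[d^2(Y,\omega)],$$
whose Riemannian gradient is $-E[\Log_\omega Y]$. The unique zero of the gradient is the unique minimizer, and we call it the mean of $Y$ \cite{Kar}. Given a covariate $X\in\R^p$, the regression function $m_\oplus(x)$ is the mean of $Y$ conditional on $X=x$.

Lin and Chen minimize $E[s(X,x,\beta)d^2(Y,\omega)]$ with $s(X,x,\beta)=1+(X-EX)^Tf(x,\beta)$. In a Hilbert space the minimizer is
\begin{equation}\label{rep}
\beta^{(0)}+\sum_{j}f_j(x,\beta)\,\sigma^{(j)}
\end{equation}
for certain objects $\beta^{(0)}$ and $\sigma^{(j)}$. This works because $E[\Log_aY]$ then depends only on the mean of $Y$, which is false under curvature. In the hyperbolic plane, take $a\ne b$ and draw the perpendicular to the geodesic $ab$ at $b$. Let $Y$ be uniform on the two points of this perpendicular at distance $\ell$ from $b$. The mean is $b$ for every $\ell$, but hyperbolic trigonometry gives
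$$E[\Log_aY]=\frac{\rho\coth\rho}{\delta\coth\delta}\,\Log_ab,\qquad \delta=d(a,b),\quad\cosh\rho=\cosh\delta\cosh\ell .$$
\begin{enumerate}\item[]
{\it In the equation $E[s(X,x,\beta)\Log_aY]=0$, the noise thus rescales the weights by unknown and unbounded factors. For this reason we keep the explicit form (\ref{rep}) and give up the weights.}
\end{enumerate}

A \emph{link} is a diffeomorphism $\pi:K\to\Omega$ from an open convex set $K\subset\R^D$. We study the model
\begin{equation}\label{model}
m_\oplus(x)=\pi\Big(\sum_{j=1}^kf_j(x,\beta)\,\sigma^{(j)}\Big),
\end{equation}
where the real functions $f_j$ are known, one of them may be constant, and $\beta$ and $\sigma^{(j)}\in\R^D$ are unknown. Apart from moment bounds, nothing else is assumed about the conditional law. If $\Omega$ is Euclidean and $\pi$ is the identity, (\ref{model}) has the form (\ref{rep}), and affine $f_j$ give ordinary linear regression.

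\subsection{Article structure}

Section 2 defines canonical links, constructs them, and classifies the spaces that have one. Section 3 presents the estimator and its risk bounds. Section 4 discusses the limits of the results. The proofs are in the Supplementary Materials that follow it.

\section{Nonlinear Fr\'echet regression modeling with links}

\subsection{Canonical links}

In a classical generalized linear model, the canonical link makes the fitting criterion convex. We ask only for the following consequence of strict convexity. A link is \emph{canonical} if, whenever $Y$ has mean $\pi(u_*)$,
\begin{equation}\label{can}
\la\nabla(F_Y\circ\pi)(u),\,u-u_*\ra>0\qquad\text{for all }u\in K,\ u\neq u_* .
\end{equation}
The gradient and the inner product here are Euclidean.

Unlike quasi-convexity, this property survives averaging over the covariates. Fix $\beta$ at its true value and put
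$$\mathcal R(\sigma)=E\Big[d^2\Big(Y,\pi\Big(\sum_jf_j(X,\beta)\sigma^{(j)}\Big)\Big)\Big].$$
Applying (\ref{can}) conditionally on $X$ and integrating gives the next statement.

\begin{coro}\label{land}
Let $\pi$ be canonical and let (\ref{model}) hold with coefficients $\sigma_*$. Suppose that $\mathcal R(\sigma)<\infty$ and that the function defined by $\sigma$ differs from $m_\oplus$ with positive probability. Then $\mathcal R$ decreases strictly along the segment from $\sigma$ to $\sigma_*$. Hence, on any convex parameter set containing $\sigma_*$, every local minimizer of finite risk identifies $m_\oplus$.
\end{coro}

One might hope to do better by abandoning least squares. We therefore also consider a weaker property. A \emph{working residual} for $\pi$ is a continuous map $\psi:K\times\Omega\to\R^D$ such that, for every finitely supported $Y$ with mean $\pi(u_*)$,
\begin{equation}\label{work}
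E[\psi(u_*,Y)]=0,\qquad \la E[\psi(u,Y)],\,u_*-u\ra>0\quad\text{for }u\ne u_* .
\end{equation}
Thus the residual is unbiased at the truth, and elsewhere it makes an acute angle, on average, with the direction of the truth. For a canonical link, the negative gradient of $u\mapsto\frac12d^2(y,\pi(u))$ is a working residual.

\subsection{Canonical links on symmetric cones}

Let $V$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $e$ and inner product $\la a,b\ra=\tr(a\circ b)$; see \cite{FK}. Put $L(a)b=a\circ b$ and $P(a)=2L(a)^2-L(a^2)$. Each $a\in V$ has $r$ real eigenvalues, and functions of $a$ are defined through them. The elements with positive eigenvalues form the symmetric cone $V_+$. The main example is the space of real symmetric $r\times r$ matrices, where $a\circ b=(ab+ba)/2$, $P(a)b=aba$ and $\|\cdot\|$ is the Frobenius norm.

With the metric $\la P(u)^{-1}v,w\ra$ at $u$, the cone is a Hadamard manifold. Inversion and the maps $P(a)$, $a\in V_+$, are isometries, and the geodesics through $e$ are the curves $\exp(ta)$. Consequently $d(u,y)=\|\log(P(u^{-1/2})y)\|$, and the negative Euclidean gradient of $u\mapsto\frac12d^2(y,u)$ is
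\begin{equation}\label{G}
G(u,y)=P(u^{-1/2})\log\big(P(u^{-1/2})y\big).
\end{equation}
The section $V_+^1=\{u\in V_+:\det u=1\}$ is totally geodesic.

\begin{theorem}\label{cone}
(i) Let $Y\in V_+$ have mean $m$, let $u\in V_+$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $P(u^{-1/2})m$. Then
\begin{equation}\label{key}
\la E[G(u,Y)],\,m-u\ra\ \ge\ \sum_{i=1}^r(\lambda_i-1)\log\lambda_i ,
\end{equation}
with equality when $Y=m$ almost surely. In particular, $\pi(u)=u$ and $\pi(u)=u^{-1}$ are canonical links for $V_+$.

(ii) The map $\pi(u)=u/(\det u)^{1/r}$ on $\{u\in V_+:\tr u=1\}$ is a canonical link for $V_+^1$.
\end{theorem}

Inequality (\ref{key}) says that noise can only steepen the descent along the straight segment to the mean. This holds although the segment is usually not a geodesic and $F_Y$ is not convex in $u$.

{\it Example 1.} For positive definite matrices with the affine-invariant metric, Corollary \ref{land} applies to the formula (\ref{rep}) itself, and also to the same formula for the precision matrix $m_\oplus(x)^{-1}$.

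{\it Example 2.} For the Lorentz cone, $V_+^1$ is a real hyperbolic space. After rescaling, the link in (ii) is $u\mapsto(1,u)/\sqrt{1-|u|^2}$ on the open unit ball.

\subsection{The spaces that admit a canonical link}

A complete geodesic has \emph{rank one} if the only parallel Jacobi fields along it are multiples of its velocity. We use the following condition.
\begin{enumerate}
\item[(R)] Every non-Euclidean irreducible de Rham factor of $\Omega$ is a symmetric space or contains a geodesic of rank one.
\end{enumerate}
It holds if all sectional curvatures are negative at one point. By rank rigidity, it also holds if $\Omega$ is homogeneous \cite{Heb} or covers a manifold of finite volume \cite{Bal,BS,EH}.

\begin{theorem}\label{class}
For a Hadamard manifold $\Omega$ satisfying (R), the following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega$ has a canonical link.
\item[(b)] Some link for $\Omega$ has a working residual.
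\item[(c)] $\Omega$ is a Riemannian product in which every factor, up to scaling, is one of the following: a Euclidean space; a real hyperbolic space; the positive definite real, complex or quaternionic Hermitian $r\times r$ matrices of determinant one, $r\ge3$; or their $3\times3$ octonionic analogue $E_{6(-26)}/F_4$.
\end{enumerate}
\end{theorem}

The curved factors in (c) are exactly the sections $V_+^1$ of the irreducible symmetric cones of rank at least two. So a requirement on the shape of a regression criterion forces a Jordan algebra structure on the response space.

{\it Example 3.} There is no canonical link on a complex hyperbolic space of complex dimension at least two, on a Siegel upper half space of degree at least two, or on a Hadamard surface of nonconstant curvature.

The next theorem shows that on such spaces the conclusion of Corollary \ref{land} fails as well.

\begin{theorem}\label{spur}
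Let $\Omega$ be irreducible, of dimension $D\ge2$, and satisfy (R). Suppose that either

(i) $\Omega$ is not in the list (c) and $\pi$ is any link, or

(ii) $\pi=\Exp_o$ for a fixed point $o$ at which the curvature tensor is not zero.

\noindent Then there is a finitely supported law of $(X,Y)\in\R^{2D}\times\Omega$ for which the linear model $m_\oplus(x)=\pi(\sigma^{(0)}+\sum_jx^{(j)}\sigma^{(j)})$ is correct and $\mathcal R$ has a strict local minimizer that is not global.
\end{theorem}

Case (ii) includes the curved spaces in the list, so the choice of link matters there too.

\section{Estimations and finite-sample properties}

\subsection{A separable estimation procedure}

In this section $\Omega=V_+$ with the identity link, and $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. Write $\|g\|_X^2=E\|g(X)\|^2$. We assume the following.
\begin{enumerate}
\item[(C1)] $m_\oplus$ takes values in a known closed convex set $C\subset\{u:e\preceq u\preceq\kappa e\}$ of Euclidean diameter at most $\Delta$, and $E[d^2(Y,m_\oplus(X))\mid X]\le\tau^2$.
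\end{enumerate}
The lower bound $e$ is a normalization, since scalings are isometries. None of $\kappa,\Delta,\tau$ has to be small. Set
$$\alpha=\kappa^{-3},\quad \Lambda=1+2\tau+2\log\kappa,\quad\theta=\alpha/\Lambda,\quad\varrho=1-\theta^2/4,\quad M=\Delta+(\tau+\Delta)/\alpha .$$

The procedure calls a Euclidean regression method $\mathcal L$. From $N$ independent copies of a pair $(X,Z)$ with $Z\in V$, this method returns a $C$-valued function $\widehat g$. We require an oracle inequality of the usual kind.
\begin{enumerate}
\item[(C2)] Whenever $X$ has the given law and $E[\sup_{v\in C}\|Z-v\|^2\mid X]\le M^2$, the function $g=E[Z\mid X=\cdot]$ satisfies
$$E\|\widehat g-g\|_X^2\le(1+\theta^2/2)\,\|m_\oplus-g\|_X^2+\varepsilon_N ,$$
where $N\varepsilon_N$ is nonnegative and nondecreasing in $N$. If $d(Y,m_\oplus(X))\le\tau$ almost surely, this is required only when $\sup_{v\in C}\|Z-v\|\le M$ almost surely.
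\end{enumerate}

Let $T$ be the number of integers $j\ge0$ with $n(1-\varrho)\varrho^j\ge1$. Take disjoint batches of sizes $n_t=\lfloor n(1-\varrho)\varrho^{T-t}\rfloor$, $t=1,\dots,T$. Starting from any $C$-valued function $\widehat m_0$, repeat the following for $t=1,\dots,T$.
\begin{enumerate}
\item[Step 1.] On batch $t$, compute the working responses
$$Z_i=\widehat m_{t-1}(X_i)+\alpha^{-1}G(\widehat m_{t-1}(X_i),Y_i).$$
\item[Step 2.] Apply $\mathcal L$ to the pairs $(X_i,Z_i)$ to obtain $\widehat g_t$.
\item[Step 3.] Set $\widehat m_t=(1-\theta)\widehat m_{t-1}+\theta\,\widehat g_t$.
\end{enumerate}
The estimator is $\widehat m=\widehat m_T$.

\begin{theorem}\label{sep}
Under (C1) and (C2), we have $T\le1+4\theta^{-2}\log n$ and, for $X$ independent of the sample,
\begin{equation}\label{rate}
E\big[d^2(\widehat m(X),m_\oplus(X))\big]\le E\|\widehat m-m_\oplus\|_X^2\le\frac{32\,\varepsilon_n}{\theta^3}+\frac{16\,\Delta^2}{\theta^5n^2}.
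\end{equation}
\end{theorem}

The geometry enters only in Step 1, through a square root and a logarithm for each observation. The model enters only in Step 2, and it need not be convex or parametric. No Fr\'echet mean is ever computed. The constants depend on $V$ only through $\kappa$, $\tau$ and $\Delta$.

Every irreducible symmetric space of noncompact type is, up to scaling, a complete totally geodesic submanifold of a cone of positive definite matrices \cite[Section 2.6]{Ebe}. Theorem \ref{sep} therefore applies to responses in such a space, with the model written in matrix coordinates. A final metric projection onto the submanifold does not increase the intrinsic error. This is consistent with Theorem \ref{class}, because the iterates leave the submanifold.

\subsection{Nonlinear and sparse models}

Fix $u_0\in C$ and write $m_{\beta,\sigma}(x)=u_0+\sum_{j=1}^kf_j(x,\beta)\sigma^{(j)}$. Let $\mathscr B\subset[-1,1]^q$, and let $\mathcal S\subset V^k$ be compact and convex. Suppose that all the functions $m_{\beta,\sigma}$ with $(\beta,\sigma)\in\mathscr B\times\mathcal S$ are $C$-valued and that $m_\oplus=m_{\beta_*,\sigma_*}$ is one of them. For example, $\mathcal S=(C-u_0)^k$ will do when the $f_j$ are nonnegative and sum to one.

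\begin{coro}\label{models}
Assume (C1). In (ii) and (iii), assume also that $d(Y,m_\oplus(X))\le\tau$ almost surely. Then (\ref{rate}) holds in each of the following cases.

(i) If $\beta_*$ is known, least squares over $\mathcal S$ gives $\varepsilon_n=4M^2k/n$ for every design.

(ii) If $\|m_{\beta,\sigma}(x)-m_{\beta',\sigma}(x)\|\le L_0\|\beta-\beta'\|_\infty$ throughout, profile least squares on a grid of values of $\beta$, followed by exponential weighting, gives for every design
$$\varepsilon_n=\{8M^2k+4M^2q\log(2n)+2ML_0\}/n .$$

(iii) Suppose that $\beta_*$ is known, $|f_j|\le1$, the Gram matrix $(E[f_jf_l])_{j,l}$ has smallest eigenvalue at least $\phi>0$, and $\sum_j\|\sigma^{(j)}\|\le B$ on $\mathcal S$. If at most $s$ of the $\sigma_*^{(j)}$ are nonzero, the group lasso over $\mathcal S$ gives
$$\varepsilon_n=\frac{8(B+2M)^2\,s\log(4k^2n)}{\phi\,n}+\frac{M^2}{n}.$$
\end{coro}

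In (i) and (iii), each call of $\mathcal L$ is a convex program. If $\widehat m_0$ belongs to the model, then so does $\widehat m$, with coefficients $\widehat\sigma$. In (iii), let $r_n$ be the right side of (\ref{rate}), so that $E\sum_j\|\widehat\sigma^{(j)}-\sigma_*^{(j)}\|^2\le r_n/\phi$. Suppose that the nonzero coefficients have norm at least $\varsigma$. By Markov's inequality, $\{j:\|\widehat\sigma^{(j)}\|>\varsigma/2\}$ is then the true support with probability at least $1-4r_n/(\phi\varsigma^2)$. With the constants fixed, selection is consistent as soon as $s\log(kn)=o(n\varsigma^2)$.

\section{Conclusions and future works}

An explicit form, correct identification and separation of the Euclidean and metric computations can be obtained together on symmetric cones. Among Hadamard manifolds satisfying (R), canonical links exist only on the spaces built from these cones.

The results have limits. We have not removed (R) from the necessity part of Theorem \ref{class}, although we know no Hadamard manifold that violates it. The negative results concern links, residuals and local minima, and they use noise of unrestricted size; they are not lower bounds for all algorithms. The positive results need a correctly specified mean. Their constants are polynomial in $\kappa$ and have not been optimized, and we report no numerical study. Positively curved spaces, singular spaces and a logarithmic dependence on $\kappa$ remain to be investigated.

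\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Proof of Theorem \ref{cone}}

We use the following facts from \cite[Chapters II--IV]{FK}.
\begin{enumerate}
\item[(J1)] Each $a\in V$ equals $\sum_ia_ic_i$ for a Jordan frame, that is, orthonormal idempotents with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_ic_i=e$. The frame splits $V$ into orthogonal Peirce spaces $V_{ij}$, $i\le j$, with $V_{ii}=\R c_i$. On $V_{ij}$, the operators $L(a)$ and $P(a)$ act as $(a_i+a_j)/2$ and $a_ia_j$.
\item[(J2)] For $a\in V_+$, $P(a)$ preserves the closed cone. Any two elements of the closed cone have a nonnegative inner product.
\item[(J3)] $P(\exp a)=\exp(2L(a))$, and the derivative of $a\mapsto a^{-1}$ is $-P(a^{-1})$.
\end{enumerate}
Put $\|a\|_\infty=\max_i|a_i|$. For $w\in V_+$, let $H_wv$ be the derivative of $\log$ at $w$ in the direction $w\circ v$.

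\begin{lemma}\label{H}
$H_w$ is self-adjoint, with eigenvalues in $[1,1+\|\log w\|_\infty]$. If $a=\sum a_ic_i$ and $b=\sum b_ic_i$ in some Jordan frame and $(a_i-a_j)(b_i-b_j)\ge0$ for all $i,j$, then $\la H_wa,b\ra\ge\la a,b\ra$.
\end{lemma}

\begin{proof}
Put $\rho_t=(w+te)^{-1}$. Differentiating $\log w=\int_0^\infty\{(1+t)^{-1}e-\rho_t\}\,dt$ gives
$$H_w=\int_0^\infty P(\rho_t)L(w)\,dt=\int_0^\infty\{L(\rho_t)-tP(\rho_t)\}\,dt .$$
The second equality holds because both integrands act on the Peirce spaces of $w$ as $(w_i+w_j)/\{2(w_i+t)(w_j+t)\}$. The integral of this number is $z\coth z$ with $z=\frac12\log(w_i/w_j)$, read as $1$ at $z=0$. Since $1\le z\coth z\le1+|z|$, the first claim follows. We also get $H_we=e$.

Let $h_{ij}=\la H_wc_i,c_j\ra$ in the frame of $a$ and $b$. For $i\ne j$, we have $\la L(\rho_t)c_i,c_j\ra=\la\rho_t,c_i\circ c_j\ra=0$, and $\la P(\rho_t)c_i,c_j\ra\ge0$ by (J2). Hence $h_{ij}\le0$. The matrix $(h_{ij})$ is symmetric, and its rows sum to one because $H_we=e$. Therefore
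$$\la H_wa,b\ra=\sum_ia_ib_i-\sum_{i<j}h_{ij}(a_i-a_j)(b_i-b_j)\ge\la a,b\ra.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
(i) The isometry $P(u^{-1/2})$ sends $u$ to $e$ and preserves both sides of (\ref{key}). So let $u=e$, in which case $G(u,Y)=\log Y$. Write $m=\exp a$ and
$$w_s=P(\exp(-sa/2))Y=\exp(-sL(a))Y .$$
Then $\dot w_s=-w_s\circ a$, so that
\begin{equation}\label{flow}
\frac{d}{ds}\log w_s=-H_{w_s}a .
\end{equation}
The elements $a$ and $m-e$ share a frame, and their eigenvalues $\log\lambda_i$ and $\lambda_i-1$ are similarly ordered. Integrating (\ref{flow}) over $[0,1]$ and using Lemma \ref{H},
$$\la\log Y,m-e\ra\ge\la\log w_1,m-e\ra+\sum_i(\lambda_i-1)\log\lambda_i .$$
Now $w_1=P(m^{-1/2})Y$ has mean $e$, so $E[\log w_1]=0$. This proves (\ref{key}). The equality case is immediate, and the right side is positive unless $m=u$. The inverse link is canonical because inversion is an isometry.

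(ii) Extend $\pi$ to $V_+$ by the same formula. The map $u\mapsto(r^{-1/2}\log\det u,\pi(u))$ is an isometry onto $\R\times V_+^1$. If $Y\in V_+^1$ has mean $\pi(u_*)$, then $Y'=(\det u_*)^{1/r}Y$ has mean $u_*$, and
$$F_Y(\pi(u))=F_{Y'}(u)-\frac1{2r}(\log\det u-\log\det u_*)^2 .$$
Let $\lambda_i$ be the eigenvalues of $P(u^{-1/2})u_*$. Since $\nabla\log\det u=u^{-1}$, part (i) gives
\begin{align*}
\la\nabla(F_Y\circ\pi)(u),u-u_*\ra&\ge\sum_i(\lambda_i-1)\log\lambda_i-\frac1r\sum_i(\lambda_i-1)\sum_j\log\lambda_j\\
&=\frac1r\sum_{i<j}(\lambda_i-\lambda_j)\log\frac{\lambda_i}{\lambda_j}.
\end{align*}
This is positive unless $u_*$ is a multiple of $u$, which for elements of trace one means $u=u_*$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{class}}

Let $R$ be the curvature tensor. For a nonzero tangent vector $v$, let $\gamma$ be the complete geodesic with initial velocity $v$. Let $\J(v)$ consist of the vectors $w$ at the same point whose parallel translates satisfy $R(w(t),\dot\gamma)\dot\gamma=0$ for all $t\in\R$. This is a linear space that contains $v$ and depends only on $\R v$. Rank one means $\J(v)=\R v$.

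The relation $w\in\J(v)$ is closed on $\{v\ne0\}$, so the vectors of rank one form an open set. In a Riemannian product, $w\in\J(v)$ implies $w_1\in\J(v_1)$ for the first components, provided $v_1\ne0$.

\begin{lemma}\label{descent}
Let $b\in\Omega$, and let $U$ be a continuous vector field such that $\la U(a),E[\Log_aY]\ra_a\ge0$ for all $a$ and all finitely supported $Y$ with mean $b$. Then $U(a)\in\J(\Log_ab)$ for all $a\ne b$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a unit speed geodesic through $a$ with $\gamma(0)=b$. By Peano's theorem, $U$ has an integral curve $c$ on some interval $[0,t_0]$ with $c(0)=a$. Let $Y_\ell$ be uniform on $\{\gamma(-\ell),\gamma(\ell)\}$. Its mean is $b$, so $F_{Y_\ell}$ is nonincreasing along $c$. As $\ell\to\infty$,
$$(2F_{Y_\ell}-\ell^2)/\ell\longrightarrow h=h_++h_-,\qquad h_\pm(x)=\lim_{\ell\to\infty}\{d(x,\gamma(\pm\ell))-\ell\}.$$
So $h$ is nonincreasing along $c$. Since $h\ge0$ by the triangle inequality and $h(a)=0$, the function $h$ vanishes on $c$.

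Suppose that $h(x)=0$, and let $\eta_\pm$ be the rays from $x$ asymptotic to the two ends of $\gamma$. The Busemann functions $h_\pm$ are $1$-Lipschitz and satisfy $h_\pm(\eta_\pm(t))=h_\pm(x)-t$. Hence
$$d(\eta_-(t),\eta_+(t))\ge h_+(\eta_-(t))-h_+(\eta_+(t))\ge-h_-(\eta_-(t))-h_+(\eta_+(t))=2t .$$
The two rays therefore form a complete geodesic at bounded distance from $\gamma$. By the flat strip theorem \cite[II.2.13]{BH}, it coincides with $\gamma$ or bounds a convex flat strip with it. In both cases $\Log_ax\in\J(\Log_ab)$. Take $x=c(t)$, divide by $t$ and let $t\to0$.
\end{proof}

Let $\Omega_1$ be an irreducible Hadamard manifold of dimension at least two. Call $z\in\Omega_1$ \emph{good} if it lies on a geodesic of rank one, or if $\Omega_1$ is symmetric of rank at least two. The good points form an open set. Say that $\Omega_1$ is \emph{of type A} if it is symmetric with restricted root system $A_l$, $l\ge2$. By Cartan's classification \cite[Chapter X]{Hel}, the spaces of type A are, up to scaling, the real, complex, quaternionic and octonionic matrix spaces in (c).

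\begin{lemma}\label{poly}
Let $z$ be good, and let $Q$ be a homogeneous polynomial map of $T_z\Omega_1$ into itself with $Q(v)\in\J(v)$ for all $v\ne0$. If $Q$ is constant, it is zero. If $Q$ is linear, it is a multiple of the identity. If $Q$ is quadratic and $\Omega_1$ is not of type A, then $Q(v)\in\R v$ for all $v$.
\end{lemma}

\begin{proof}
In each case it is enough to show that $Q(v)\wedge v=0$ for all $v$. If $z$ lies on a geodesic of rank one, this polynomial identity holds on a nonempty open set, and hence everywhere.

Otherwise $\Omega_1$ is symmetric. Write $T_z\Omega_1=\mathfrak p$ in the Cartan decomposition $\mathfrak g=\mathfrak k+\mathfrak p$, so that $\J(v)=\{w\in\mathfrak p:[v,w]=0\}$. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Its regular elements are dense in it and have $\J(v)=\mathfrak a$. Hence $Q(\mathfrak a)\subset\mathfrak a$.

For a restricted root $\chi$, choose a nonzero $w\in\mathfrak p\cap(\mathfrak g_\chi+\mathfrak g_{-\chi})$. The space $\ker\chi+\R w$ is abelian and has the dimension of $\mathfrak a$, so it too is maximal abelian and is preserved by $Q$. Its intersection with $\mathfrak a$ is $\ker\chi$. Thus $Q|_{\mathfrak a}$ is a polynomial vector field tangent to every mirror of the Weyl group.

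Saito's theorem \cite[Chapter 6]{OT} states that such fields form a free module over the polynomials, with the gradients of the basic invariants as a basis. An irreducible Weyl group has one basic invariant of degree two, whose gradient is proportional to $v$. Its other basic invariants have degree at least three, and degree three occurs only for $A_l$, $l\ge2$. In the cases of the lemma, therefore, $Q(v)\in\R v$ on $\mathfrak a$. Finally, every $v\in\mathfrak p$ lies in some $\mathfrak a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
The Fr\'echet function of a product is the sum of those of the factors, and scaling a factor multiplies its term by a positive constant. So products of canonical links are canonical. The identity is canonical on a Euclidean space, and Theorem \ref{cone}(ii) covers the other factors. Thus (c) implies (a). We saw in Section 2.1 that (a) implies (b).

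Assume (b). Identify $\Omega$ with $K$ through $\pi$, so that every tangent space is $\R^D$.

{\it Step 1: the form of the residual.} Fix $a$ and put $\varphi(v)=\psi(a,\Exp_av)$. By (\ref{work}), $\sum_i\varphi(v_i)=0$ whenever a finite sum $\sum_iv_i$ vanishes. Sums of two and three terms show that $\varphi$ is odd and additive. Being continuous, it is linear. Hence there are matrices $W(a)$, continuous in $a$, with
$$\la\psi(a,y),v\ra=\la\Log_ay,W(a)v\ra_a .$$
Applying Lemma \ref{descent} to $U(a)=W(a)(b-a)$ gives
\begin{equation}\label{inJ}
W(a)(b-a)\in\J(\Log_ab)\qquad(a\ne b).
\end{equation}

{\it Step 2: the acceleration of straight lines.} Write $\Omega=\Omega_1\times\Omega_2$, where $\Omega_1$ is a non-Euclidean irreducible factor. Let $\Pi$ be the projection onto $\Omega_1$. Suppose that $\Pi(a)$ is good, and write $v=v_1+v_2$ for the splitting of the tangent space at $a$.

Taking $b=a+tv$ and $t\to0$ in (\ref{inJ}) gives $W(a)v\in\J(v)$. So $(W(a)v)_1\in\J(v_1)$ whenever $v_1\ne0$. With $v_2=0$, the linear case of Lemma \ref{poly} shows that $(W(a)v_1)_1=\lambda v_1$ for a scalar $\lambda$. The constant case then shows that $(W(a)v_2)_1=0$. Moreover $\lambda\ne0$. Otherwise the strict inequality in (\ref{work}) would fail for $Y=b$, where $b$ differs from $a$ only in the first factor. Now (\ref{inJ}) becomes
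\begin{equation}\label{chord}
(b-a)_1\in\J(\Log_{\Pi(a)}\Pi(b))\qquad\text{if }\Pi(b)\ne\Pi(a).
\end{equation}

Let $\Gamma_a(v)$ be the covariant acceleration of $t\mapsto\Pi(a+tv)$ at $t=0$. It is quadratic in $v$, and
$$v(t):=t^{-1}\Log_{\Pi(a)}\Pi(a+tv)=v_1+\tfrac t2\Gamma_a(v)+O(t^2).$$
If $v_1\ne0$ and $t\neq0$ is small, then (\ref{chord}) shows that both $v_1$ and $v(t)$ lie in $\J(v(t))$. So does $2(v(t)-v_1)/t$. Letting $t\to0$,
\begin{equation}\label{acc}
\Gamma_a(v)\in\J(v_1)\qquad(v_1\ne0).
\end{equation}

{\it Step 3: identification of the factor.} Suppose that $\Omega_1$ is not of type A. Given a good point $z=\Pi(a)$, choose an affine subspace through $a$ on which $d\Pi_a$ is an isomorphism. Near $a$, the restriction of $\Pi$ to this subspace is a chart of $\Omega_1$ whose image consists of good points. At each point of the chart, the directions $v$ of the subspace depend linearly on $v_1$. So (\ref{acc}) and the quadratic case of Lemma \ref{poly} show that every straight line of the chart has acceleration proportional to its velocity. These lines are therefore reparametrized geodesics.

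Beltrami's theorem \cite{Mat} states that a Riemannian metric with this property, in dimension at least two, has locally constant curvature. Thus the curvature is constant near every good point. A symmetric space of rank at least two has a flat plane through every point, so it would then be flat, which is excluded. By (R), $\Omega_1$ contains a geodesic of rank one.

The curvature cannot vanish all along that geodesic. Hence it is a negative constant near one of its points, say $z_0$. Every geodesic through $z_0$ then has rank one, and these geodesics cover $\Omega_1$. So all points are good, and the curvature is a negative constant on the connected manifold $\Omega_1$. That is, $\Omega_1$ is a real hyperbolic space. This proves (c).
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{spur}}

Again identify $\Omega$ with $K$. The covariate will be $x=(a,b)\in K\times K$ with $a\ne b$. The parameter space of the linear model is then the space $\mathcal A$ of affine maps $\R^{2D}\to\R^D$. The true parameter will be $A_*(a,b)=b$, and the spurious one will be $A_0(a,b)=a$.

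{\it Step 1: only $A=0$ satisfies $A(a,b)\in\J(\Log_ab)$ for all $a\ne b$.} Let $A$ have this property. Letting $b\to a$ and using Lemma \ref{poly}, we get $A(a,a)=0$ on the nonempty open set of good points, and hence everywhere. So $A(a,b)=S(b-a)$ for a matrix $S$. Letting $b\to a$ again gives $Sv\in\J(v)$, so $S$ is scalar.

Suppose that $S\ne0$. Then (\ref{chord}), and with it (\ref{acc}), holds at every point with $\Omega_1=\Omega$. Step 3 of Section S.2 puts $\Omega$ in the list (c), which excludes case (i). In case (ii), put $R_vw=R(w,v)v$ at $o$. The expansion of the Christoffel symbols in normal coordinates gives $\Gamma_{tw}(v)=\pm\frac23tR_vw+O(t^2)$, the sign depending on the convention for $R$. By (\ref{acc}), $R(\Gamma_{tw}(v),v)v=0$ at the point $tw$. Dividing by $t$ and letting $t\to0$ gives $R_v^2=0$. Since $R_v$ is self-adjoint, $R_v=0$ for all $v$, which contradicts the choice of $o$.

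{\it Step 2: any gradient can be cancelled.} Consider triples $(a,b,Y)$, where $a\ne b$ and $Y$ is finitely supported with mean $b$. Each triple defines the linear functional $A\mapsto dF_Y(a)[A(a,b)]$ on $\mathcal A$. The convex cone generated by these functionals is the whole dual space. Otherwise some $A\ne0$ would make all of them nonpositive, and Lemma \ref{descent} would contradict Step 1.

{\it Step 3: the Hessian can be increased without changing the gradient.} For $a\ne b$, let $\gamma$ and $Y_\ell$ be as in Lemma \ref{descent}, with $\ell>d(a,b)$. The gradient of $F_{Y_\ell}$ at $a$ is $-\Log_ab$ for every $\ell$. For $w\in T_a\Omega$, let $w^\perp$ be its component orthogonal to $\gamma$, and put
$$I_\ell(w)=\min\int_{-\ell}^{\ell}\big\{|J'|^2-\la R(J,\dot\gamma)\dot\gamma,J\ra\big\}\,dt .$$
The minimum is over piecewise smooth fields along $\gamma$ that equal $w^\perp$ at $a$ and vanish at $\pm\ell$. Both $|J'|^2$ and $-\la R(J,\dot\gamma)\dot\gamma,J\ra$ are nonnegative. The quadratic forms $I_\ell$ decrease to a form $I_{a,b}\ge0$, and the second variation formula gives
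$$\mathrm{Hess}\,F_{Y_\ell}(w,w)\ge\tfrac12\{\ell-d(a,b)\}\,I_{a,b}(w).$$
If $I_{a,b}(w)=0$, the minimizing fields converge locally uniformly to the parallel translate of $w^\perp$, and the curvature term vanishes for this limit. As $R(\cdot,\dot\gamma)\dot\gamma$ is semidefinite, it follows that $w\in\J(\Log_ab)$. Finally, the Euclidean Hessian at $a$ differs from the Riemannian one by a term that depends only on the gradient, and hence not on $\ell$.

{\it Step 4: the law.} Since $\mathcal A$ is finite-dimensional, Steps 1 and 3 provide finitely many pairs $(a_i,b_i)$ such that $A\mapsto\sum_iI_{a_i,b_i}(A(a_i,b_i))$ is positive definite. Give weight one to each corresponding triple $(a_i,b_i,Y_{i,\ell})$. By Step 2, add finitely many triples with positive weights, none depending on $\ell$, so that the weighted sum of all the functionals is zero.

Normalize the weights, draw a triple at random, set $X=(a,b)$, and draw the response from the law in the triple. A mixture of laws with mean $b$ has mean $b$, so the model holds with parameter $A_*$. The gradient of $\mathcal R$ vanishes at $A_0$, and its Hessian there is positive definite for large $\ell$. Since $a\ne b$ throughout, $\mathcal R(A_0)>\mathcal R(A_*)$. \qed

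\subsection*{S.4\quad Proof of Theorem \ref{sep}}

\begin{lemma}\label{const}
Let $Y$ have mean $m\in C$ and $E[d^2(Y,m)]\le\tau^2$. For all $u\in C$:

(i) $\la E[G(u,Y)],m-u\ra\ge\alpha\|m-u\|^2$;

(ii) the Euclidean Hessian of $F_Y$ at $u$ has operator norm at most $\Lambda$;

(iii) $d(u,m)\le\|u-m\|$ and $\|G(u,y)\|\le d(u,y)$.
\end{lemma}

\begin{proof}
By (J1), the eigenvalues of the operator $P(u^{-1/2})$ lie in $[\kappa^{-1},1]$. So on $C$ the Riemannian norm is at most the Euclidean norm, and (iii) follows.

By (J2), the $\lambda_i$ in (\ref{key}) lie in $[\kappa^{-1},\kappa]$. Hence $(\lambda_i-1)\log\lambda_i\ge(\lambda_i-1)^2/\kappa$. Also $\sum_i(\lambda_i-1)^2=\|P(u^{-1/2})(m-u)\|^2\ge\kappa^{-2}\|m-u\|^2$. This proves (i).

For (ii), fix $y\in V_+$ and $\delta\in V$, and put $w=P(u^{-1/2})y$ and $v=P(u^{-1/2})\delta$. By (\ref{flow}), the function $a\mapsto\frac12d^2(w,\exp a)$ has gradient $-\log w$ and Hessian $H_w$ at $a=0$. Since $\log(e+tv)=tv-t^2v^2/2+O(t^3)$,
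$$\frac{d^2}{dt^2}\Big|_{t=0}\tfrac12d^2(y,u+t\delta)=\la H_wv,v\ra+\la\log w,v^2\ra .$$
By Lemma \ref{H}, this is at most $(1+2\|\log w\|_\infty)\|\delta\|^2$ in absolute value. The number $\|\log w\|_\infty$ is the least $t$ with $\exp(-t)u\preceq y\preceq\exp(t)u$. Comparing both $u$ and $y$ with $m$ shows that it is at most $\log\kappa+d(m,y)$. Taking expectations proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
Write $m=m_\oplus$, and let $F_x$ be the conditional Fr\'echet function. For a $C$-valued function $u$, put $\mathcal E(u)=E[F_X(u(X))-F_X(m(X))]$. Integrating Lemma \ref{const}(i) and (ii) along segments gives
\begin{equation}\label{two}
\tfrac\alpha2\|u-m\|_X^2\le\mathcal E(u)\le\tfrac\Lambda2\|u-m\|_X^2 .
\end{equation}

Condition on the first $t-1$ batches and put $u=\widehat m_{t-1}$. By Lemma \ref{const}(iii), the working response satisfies
$$\sup_{v\in C}\|Z-v\|\le\Delta+\{d(Y,m(X))+\Delta\}/\alpha,$$
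so (C2) applies. Its regression function is $g=u+\overline G/\alpha$, where $\overline G(x)=-\nabla F_x(u(x))$. For a $C$-valued function $v$, define
$$\mathcal G(v)=\|u-g\|_X^2-\|v-g\|_X^2=\tfrac2\alpha E\la\overline G,v-u\ra-\|v-u\|_X^2 .$$
Since $\theta\le1$ and $\Lambda\theta=\alpha$, Lemma \ref{const}(ii) yields
\begin{equation}\label{step}
\mathcal E(u+\theta(v-u))\le\mathcal E(u)-\tfrac{\theta\alpha}2\,\mathcal G(v).
\end{equation}
Lemma \ref{const}(i) gives $\mathcal G(m)\ge\|u-m\|_X^2$. In particular,
$$\|m-g\|_X\le\|u-g\|_X=\|\overline G\|_X/\alpha\le\theta^{-1}\|u-m\|_X ,$$
where the last step uses Lemma \ref{const}(ii) and $\nabla F_x(m(x))=0$. By (C2) and (\ref{two}),
$$E[\mathcal G(\widehat g_t)]\ge\mathcal G(m)-\tfrac{\theta^2}2\|m-g\|_X^2-\varepsilon_{n_t}\ge\tfrac12\|u-m\|_X^2-\varepsilon_{n_t}\ge\mathcal E(u)/\Lambda-\varepsilon_{n_t}.$$
Insert this in (\ref{step}) and use $1-\theta^2/2\le\varrho^2$ to get
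$$E[\mathcal E(\widehat m_t)]\le\varrho^2E[\mathcal E(\widehat m_{t-1})]+\tfrac{\theta\alpha}2\,\varepsilon_{n_t}.$$
Iterating and using (\ref{two}) at both ends,
$$E\|\widehat m-m\|_X^2\le\theta^{-1}\Delta^2\varrho^{2T}+\theta\sum_{t=1}^T\varrho^{2(T-t)}\varepsilon_{n_t}.$$

By the choice of $T$, we have $\varrho^T<1/\{n(1-\varrho)\}$ and $n_t\ge\frac12n(1-\varrho)\varrho^{T-t}$, and the batch sizes add up to at most $n$. Since $\varepsilon_{n_t}\le n\varepsilon_n/n_t$, the last sum is at most $2\varepsilon_n/(1-\varrho)^2$. Substituting $1-\varrho=\theta^2/4$ gives the second inequality in (\ref{rate}). The first is Lemma \ref{const}(iii). The bound on $T$ follows from $n\varrho^{T-1}\ge1$.
\end{proof}

\subsection*{S.5\quad Proof of Corollary \ref{models}}

Let $\mathcal Q(v)=E\|Z-v(X)\|^2$. Since $\mathcal Q(v)-\mathcal Q(m_\oplus)=\|v-g\|_X^2-\|m_\oplus-g\|_X^2$, it is enough to show that $E[\mathcal Q(\widehat g)]-\mathcal Q(m_\oplus)\le\varepsilon_N$. The arguments are standard Euclidean ones; (i) follows \cite{GS} and (iii) follows \cite{KLT}. We include them to show that the dimension of $V$ does not enter. When $\beta$ is fixed, it is dropped from the notation.

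(i) Take $N+1$ observations, and put $\ell_i(\sigma)=\|Z_i-m_\sigma(X_i)\|^2$ and $M_i=\sup_{v\in C}\|Z_i-v\|$. Let $\widehat\sigma$ minimize $\sum_i\ell_i$ over $\mathcal S$, and let $\widehat\sigma_i$ be the minimizer with observation $i$ left out. Put $\delta_i=\ell_i(\widehat\sigma_i)-\ell_i(\widehat\sigma)$. The optimality of the two fits and the convexity of $\mathcal S$ give
$$\sum_l\|m_{\widehat\sigma_i}(X_l)-m_{\widehat\sigma}(X_l)\|^2\le\sum_l\{\ell_l(\widehat\sigma_i)-\ell_l(\widehat\sigma)\}\le\delta_i .$$
Let $h_i$ be the leverages of the matrix $(f_j(X_l))$, so that $\sum_ih_i\le k$. The Cauchy--Schwarz inequality in each coordinate of $V$ gives
$$\delta_i\le2M_i\|m_{\widehat\sigma_i}(X_i)-m_{\widehat\sigma}(X_i)\|\le2M_i\sqrt{h_i\delta_i}.$$
So $\delta_i\le4M_i^2h_i$ and $E\sum_i\delta_i\le4M^2k$. Each $E[\ell_i(\widehat\sigma_i)]$ equals $E[\mathcal Q(\widehat g)]$. Therefore
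\begin{equation}\label{loo}
E[\mathcal Q(\widehat g)]\le\min_{\sigma\in\mathcal S}\mathcal Q(m_\sigma)+4M^2k/(N+1).
\end{equation}

(ii) Choose a $1/N$-net of $\mathscr B$ in the maximum norm with at most $(2N)^q$ points. One of them, $\beta'$, satisfies $\mathcal Q(m_{\beta',\sigma_*})\le\mathcal Q(m_\oplus)+2ML_0/N$. For each point of the net, fit $\sigma$ on $\lfloor N/2\rfloor$ observations. By (\ref{loo}), the fit at $\beta'$ loses at most a further $8M^2k/N$.

Aggregate the fits by mirror averaging on the remaining $N'\ge N/2$ observations. If $\exp(-\text{loss}/c)$ is concave, this rule returns a convex combination of $H$ candidates whose expected risk exceeds that of the best by at most $c\log H/N'$ \cite{JRT}. The function $v\mapsto\exp\{-\|z-v\|^2/(2M^2)\}$ is concave on $\|z-v\|\le M$. So aggregation costs at most $4M^2q\log(2N)/N$, and its output is $C$-valued.

(iii) Put $\|\sigma\|_1=\sum_j\|\sigma^{(j)}\|$, $t=\{2\log(4k^2N)/N\}^{1/2}$ and $\lambda=(B+2M)t$. Regard $\mathcal Q$ as a function of $\sigma$, with empirical version $\widehat{\mathcal Q}$. Let $\widehat\sigma$ minimize $\widehat{\mathcal Q}+2\lambda\|\cdot\|_1$ over $\mathcal S$.

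We use Hoeffding's inequality and its Hilbert space version \cite{Pin}: a sum of $N$ independent centered vectors of norm at most $c$ has norm above $x$ with probability at most $2\exp\{-x^2/(2Nc^2)\}$. With probability at least $1-1/N$, the empirical means of all the $f_jf_l$ are therefore within $t$ of their expectations, and those of all the $f_j\cdot(Z-u_0)$ are within $2Mt$. On this event, each block of $\nabla\widehat{\mathcal Q}-\nabla\mathcal Q$ has norm at most $2\lambda$ throughout $\mathcal S$.

Put $\delta=\widehat\sigma-\sigma_*$ and $\xi=\|m_{\widehat\sigma}-m_\oplus\|_X$. The first-order condition at $\widehat\sigma$ gives
$$\mathcal Q(\widehat\sigma)-\mathcal Q(\sigma_*)+\xi^2=\la\nabla\mathcal Q(\widehat\sigma),\delta\ra\le2\lambda(\|\delta\|_1+\|\sigma_*\|_1-\|\widehat\sigma\|_1)\le4\lambda\sqrt{s/\phi}\;\xi .$$
So the excess risk is at most $4\lambda^2s/\phi$ on this event. On its complement it is at most $M^2$. \qed

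\end{document}
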